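\documentclass[english]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{wl}{Window lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\qb}{\overline{q}}
\newcommand{\tb}{\overline{\theta}}

\begin{document}
\begin{frontmatter}

\title{Rational consumption cycles in a peak time rebate program with a rolling baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Peak Time Rebate (PTR) program is analyzed when it is repeated indefinitely and every period, rebated or not, enters the following baselines. The consumer maximizes his long-run average payoff. Suppose first that he is always called, has no uncertainty, and is measured against the mean of his last $n$ consumptions. It is proved that, for every continuous utility function and every incentive, an optimal policy is a cycle with one inflation phase and one curtailment phase, of total length between $n+1$ and $2n$. For a quadratic utility whose limits do not bind, the cycle is found in closed form and remains optimal under small uncertainty. Its length is asymptotic to $4^{1/3}n$ and it saves no energy. As the window grows, the consumer's gain tends to 37\% of its value for $n=1$. For the same consumer with random calls, uniform uncertainty and long windows, the exact parameter region in which cycling beats memoryless behavior is obtained. In that limit, suitable geometric weights remove the region and attain the least gain possible with a weighted average.
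\end{abstract}

\end{frontmatter}

\section{Introduction}

Demand response (DR) programs allow a System Operator (SO) to buy load reductions when the grid is stressed. In a PTR program, the user is paid for each unit by which his consumption falls below a baseline. The baseline is computed from his own past consumption, so he can raise it. This weakness is discussed in \cite{Chao}, and empirical evidence of manipulation is given in \cite{ChenKleit}.

Vuelvas and Ruiz \cite{VR} formulate the decision of a rational consumer over $n$ baseline-setting periods followed by one event. They solve the case $n=1$ for a user who is always called. Dynamic models with uncertain event schedules are studied by Ellman and Xiao \cite{EX}, and Wang and Tang \cite{WT} obtain structural results on over- and underconsumption from a Markov decision process. Contracts that avoid historical baselines are proposed in \cite{MKPV}.

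The model of \cite{VR} ends at the event. If the program continues and the user is always called, there are no separate baseline-setting periods: each curtailment lowers the next $n$ baselines, and the user decides when to stop and rebuild them. Which rhythm does a rational consumer choose, and does a long window make the manipulation negligible? These questions are answered in this paper. Throughout, event periods stay in the baseline window. Tariffs that discard them are not covered.

Related cycles appear in pricing with reference effects. For exponentially smoothed references, Hu, Chen and Hu \cite{HCH} find complicated optimal policies in general and cycles in a special case. Baek, Ma and Mitrofanov \cite{BMM} characterize the optimal cycles when the reference is the extreme value of a window. The mean of a window leads to a different problem, in which each letter of a binary sequence is scored by the number of opposite letters in its window. With linear scores, this is the maximum cut problem for powers of paths and cycles. It was studied through de Bruijn graphs by D\k{e}bski, Lonc and Rz\k{a}\.{z}ewski \cite{DLR}, and its sharp asymptotic constant follows from the work of Antoniuk and Reiher \cite{AR}. The consumer problem needs nonlinear scores. It is solved here exactly for every window length and all monotone scores.

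The contributions are the following:
\begin{itemize}
\item For a user who is always called, has no uncertainty and faces an equally weighted baseline, a two-phase cycle is optimal for every continuous utility. A nonconcave control problem with an $n$-dimensional state is thus reduced to the choice of two integers.
\item For the quadratic utility of \cite{VR} with nonbinding limits, both phases last $L$ periods, where $L$ is the least integer with $1^2+\dots+L^2\ge\frac12(1^2+\dots+n^2)$. This solution remains exact under small uncertainty.
\item For that utility with random calls and uniform uncertainty, a necessary and sufficient condition is found for cycling to pay as $n\to\infty$, together with asymptotically optimal baseline weights.
\end{itemize}

Section 2 gives the setting and Section 3 the general problem. The solutions are stated in Section 4 and illustrated in Section 5. Section 6 concludes. The theorems are proved in the appendices.

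\section{Setting}

The notation follows \cite{VR}. In period $t=1,2,\dots$ the user consumes $q_t\in[0,q_{max}]$ at the retail price $p>0$ and obtains utility $G(q_t-\theta_t)$, where $G$ is continuous. The load requirements $\theta_t$ are identically distributed, with mean zero and $|\theta_t|\le\tb$. The variable $r_t\in\{0,1\}$ indicates a call by the SO and equals one with probability $\rho\in(0,1]$. All these random variables are independent.

\begin{defn}
A policy chooses each $q_t$ as a function of the information $\mathcal F_t$ given by $(\theta_\tau,r_\tau)_{\tau\le t}$. It is \emph{memoryless} if $q_t$ is a fixed function of $(\theta_t,r_t)$.
\end{defn}

\subsection{Utility function}

Let $\qb$ maximize $G(q)-pq$ on $[0,q_{max}]$. The utility used in \cite{VR} is, with $\gamma>0$,
\begin{equation}\label{eq:G}
G(\qb+y)=G(\qb)+\begin{cases}py-\frac{\gamma}{2}y^2 & y\le p/\gamma,\\[2pt] \frac{p^2}{2\gamma} & y>p/\gamma.\end{cases}
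\end{equation}

\begin{defn}
Given a rebate price $p_2>0$, the consumer is \emph{interior quadratic} if his utility is (\ref{eq:G}), $p_2\le p$, and
\[
\tb+p_2/\gamma\le\min(\qb,\;q_{max}-\qb).
\]
For such a consumer, gains are measured in units of $B=p_2^2/(2\gamma)$.
\end{defn}

\subsection{Rebate definition}

\begin{defn}
The rolling baseline is $b_t=\sum_{k=1}^n w_kq_{t-k}$, where $w_k\ge0$ and $\sum_k w_k=1$. The history $q_{1-n},\dots,q_0\in[0,q_{max}]$ is given. \emph{Equal weights} means $w_k=1/n$.
\end{defn}

\begin{defn}
With $x^\pm=\max(\pm x,0)$, the payoff in period $t$ is
\[
U_t=G(q_t-\theta_t)-pq_t+r_t\,p_2\,(b_t-q_t)^+ .
\]
\end{defn}

\section{General problem formulation}

Without the program, the user earns $J_0=E\max_q[G(q-\theta_t)-pq]$ per period. The problem is to find his \emph{rent}
\begin{equation}\label{eq:R}
R=\sup_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T E[U_t-J_0]
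\end{equation}
and a policy that attains it. Below, $O(1)$ denotes a term bounded independently of $T$ and of the policy.

A \emph{schedule} is a binary sequence with $s_t\le r_t$, where $s_t=1$ marks a period in which the rebate is sought. Define
\begin{equation}\label{eq:e}
e_t=\sum_{k=1}^n w_ks_{t+k}-s_t\in[-1,1].
\end{equation}
Once the schedule is fixed, the user faces the effective price $p-p_2e_t$. This is the familiar reduction of a linear ratchet to a static problem \cite{Weitzman}.

\begin{lem}\label{lem:red}
For every consumption path and every schedule,
\[
\sum_{t=1}^T U_t\ \ge\ \sum_{t=1}^T\big[G(q_t-\theta_t)-pq_t+p_2e_t(q_t-\qb)\big]+O(1).
\]
Equality holds for the realized schedule $s_t=r_t\mathbf 1(q_t<b_t)$.
\end{lem}

\begin{proof}
One has $r_t(b_t-q_t)^+\ge s_t(b_t-q_t)$, with equality for the realized schedule. Write $b_t-q_t=\sum_kw_k(q_{t-k}-\qb)-(q_t-\qb)$ and collect the coefficient of each $q_t-\qb$. The boundary terms total at most $2np_2q_{max}$ in absolute value.
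\end{proof}

When $\tb=0$, the best gain in a period with $e_t=e$ is
\begin{equation}\label{eq:phi}
\varphi(e)=\max_{0\le q\le q_{max}}\big[G(q)-pq+p_2e(q-\qb)\big]-J_0 .
\end{equation}
Let $\hat q(e)$ be a maximizer. The function $\varphi$ is convex and $\varphi\ge0=\varphi(0)$. Hence it is nonincreasing on $[-1,0]$ and nondecreasing on $[0,1]$.

For an interior quadratic consumer, $J_0=G(\qb)-p\qb$. Moreover, for $|e|\le1$ and all $y$,
\begin{equation}\label{eq:conj}
G(\qb+y)-G(\qb)-py+p_2ey\le Be^2,
\end{equation}
with equality at $y=p_2e/\gamma$. Thus every policy satisfies, with its realized schedule,
\begin{equation}\label{eq:up}
\sum_{t=1}^TE[U_t-J_0]\le\sum_{t=1}^TE\big[Be_t^2+p_2e_t\theta_t\big]+O(1).
\end{equation}
Conversely, take any schedule adapted to $\mathcal F_t$ and put $\bar e_t=E[e_t\mid\mathcal F_t]$. The policy $q_t=\qb+\theta_t+p_2\bar e_t/\gamma$ is feasible, and Lemma \ref{lem:red} gives
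\begin{equation}\label{eq:low}
\sum_{t=1}^TE[U_t-J_0]\ge\sum_{t=1}^TE\big[B\bar e_t^{\,2}+p_2\bar e_t\theta_t\big]+O(1).
\end{equation}
The remaining difficulty is the choice of the schedule.

\section{Solution of the rolling problem}

\subsection{Permanent calls and general utility}

Let $\rho=1$ and let the weights be equal.

\begin{defn}
For integers $0\le a,c\le n$ with $a+c\ge n$, the \emph{cycle} $(a,c)$ is the periodic schedule formed by $c$ zeros (inflation) followed by $a$ ones (curtailment).
\end{defn}

If $i$ periods of the current phase remain after period $t$, then
\begin{equation}\label{eq:profile}
e_t=\begin{cases}\ \ \min(a,n-i)/n&\text{during inflation},\\ -\min(c,n-i)/n&\text{during curtailment}.\end{cases}
\end{equation}
The mean of $\varphi(e_t)$ over the cycle is therefore
\[
\Lambda(a,c)=\frac1{a+c}\left[\sum_{i=0}^{c-1}\varphi\Big(\frac{\min(a,n-i)}n\Big)+\sum_{i=0}^{a-1}\varphi\Big(-\frac{\min(c,n-i)}n\Big)\right].
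\]

\begin{thm}\label{th:cycle}
Let $\tb=0$, $\rho=1$, and let the weights be equal. For every continuous $G$, every $n\ge1$ and every $p_2>0$,
\[
R=\max\{\Lambda(a,c):\ 1\le a,c\le n,\ a+c\ge n+1\}.
\]
Consuming $q_t=\hat q(e_t)$ along a maximizing cycle is optimal from every initial history.
\end{thm}

No irregular or nested pattern does better than one rise and one fall per cycle. The proof is given in Appendix A.

\begin{cor}\label{cor:waste}
Under the assumptions of Theorem \ref{th:cycle}, let $G$ be given by (\ref{eq:G}) and let $q_{max}\ge\qb+p/\gamma$. If $p_2\le p$, then $R$ does not depend on $q_{max}$. If $p_2>p$, then
\[
R\ge\frac{(p_2-p)(q_{max}-\qb)}{n+1}.
\]
\end{cor}

Indeed, when $p_2\le p$ the maximum in (\ref{eq:phi}) is attained at some $q\le\qb+p/\gamma$. When $p_2>p$, use $\Lambda(n,1)\ge\varphi(1)/(n+1)$ and take $q=q_{max}$ in (\ref{eq:phi}).

The threshold $p_2=p$ for wasting energy was found in \cite{VR} for $n=1$. With a single event, averaging protects the SO: a wasted unit returns at most $p_2/n$, so waste pays only if $p_2>np$. Corollary \ref{cor:waste} shows that repetition brings the threshold back to $p$ for every $n$.

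\subsection{Permanent calls and quadratic utility}

Let $S(x)=1^2+\dots+x^2$, let $L$ be the least integer with $2S(L)\ge S(n)$, and put
\[
v_n=\frac1{n^2}\left[n(n+1)-\frac{S(n)}{L}-\frac{L^2-1}{3}\right].
\]

\begin{thm}\label{th:quad}
Let the consumer be interior quadratic, let $\rho=1$, and let the weights be equal.
\begin{enumerate}
\item The long-run mean of $e_t^2$ is at most $v_n$ for every schedule. Up to a time shift, the cycle $(L,L)$ is the only periodic schedule that attains this value.
\item There is $\varepsilon_n>0$, depending only on $n$, such that $R=Bv_n$ whenever $0\le\tb\le\varepsilon_np_2/\gamma$. An optimal policy is then
\[
q_t^o=\qb+\theta_t+\frac{p_2}{\gamma}e_t,
\]
with $e_t$ given by (\ref{eq:profile}) for $a=c=L$.
\item As $n\to\infty$, $2L/n\to4^{1/3}\approx1.587$ and $v_n\to1-2^{-2/3}\approx0.370$.
\end{enumerate}
\end{thm}

The proof is given in Appendix B. Before a single event, this user would inflate his load by at most $p_2/(n\gamma)$. In the rolling program his largest inflation is $Lp_2/(n\gamma)$, which tends to about $0.794\,p_2/\gamma$. A longer window slows the oscillation but leaves most of its amplitude.

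\begin{cor}
Under the policy of Theorem \ref{th:quad}, the mean consumption is $\qb$, as without the program, and the SO pays $2R$ per period on average.
\end{cor}

The first claim holds because $e_t$ sums to zero over a cycle. For the second, the deviation from $\qb+\theta_t$ costs the user $Be_t^2$, whose mean is $R$, and the payment equals this cost plus the rent.

\subsection{Random calls and load uncertainty}

Let $\theta_t$ now be uniform on $[-\tb,\tb]$ with $\tb>0$, and let $\rho$ be arbitrary. Define
\[
\eta=\frac{2\gamma\tb}{p_2},\qquad \kappa=1+\frac\eta\rho,\qquad h(\mu)=(1+\eta)\mu-\kappa\mu^2 .
\]
The maximum $h^*$ of $h$ on $[0,\rho]$ is attained at $\mu^*=\min\big(\rho,\frac{1+\eta}{2\kappa}\big)$. Put
\[
\beta=\min(\mu^*,\rho-\mu^*),\qquad M_w=\max_\omega\Big|1-\sum_kw_k\mathrm e^{\mathrm ik\omega}\Big|^2,\qquad \|w\|^2=\sum_kw_k^2 .
\]
Let $R^0$ be the supremum in (\ref{eq:R}) over memoryless policies.

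\begin{thm}\label{th:bounds}
For an interior quadratic consumer with uniform uncertainty, and for any weights,
\[
h^*+\frac{\beta^2}{2}(M_w-\kappa)^+\ \le\ \frac RB\ \le\ h^*+(M_w-\kappa)^++(2+\eta)\|w\|,
\]
\[
Bh^*\le R^0\le Bh^*+p_2q_{max}\|w\|.
\]
\end{thm}

The improvement over $h^*$ in the lower bound is earned by varying the probability of curtailment sinusoidally in time. For long windows the bounds give an exact threshold, which involves the constant
\[
M=\max_{x>0}\Big[1-\frac{2\sin x}{x}+\frac{2(1-\cos x)}{x^2}\Big]\approx1.5866 .
\]

\begin{thm}\label{th:region}
Fix $\rho$ and an interior quadratic consumer with uniform uncertainty, and let $n\to\infty$.
\begin{enumerate}
\item With equal weights, $R^0\to Bh^*$. If
\begin{equation}\label{eq:region}
1-2\rho<\eta<(M-1)\rho,
\end{equation}
then $\liminf R>Bh^*$. Otherwise $R\to Bh^*$.
\item With $w_k$ proportional to $(1-\frac{\ln n}{n})^{k}$, one has $R\to Bh^*$ for all $\rho$ and $\eta$. No weights give a rent below $Bh^*$.
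\end{enumerate}
\end{thm}

The proofs are given in Appendices C and D. Region (\ref{eq:region}) is empty for $\rho\le1/(M+1)\approx0.3866$. For $\rho\ge1/2$, cycling pays until the uncertainty reaches a threshold. For intermediate call probabilities it pays only at intermediate uncertainty. A very predictable user then curtails at every call, whereas a less predictable one skips some calls anyway and gains by grouping them.

\section{Numerical examples}

The parameters of \cite{VR} are used: $p=0.26$ \$/kWh, $\qb=8$ kWh, $\gamma=0.05$ and $q_{max}=20$ kWh. All values are evaluations of the preceding formulas with equal weights.

\subsection{Window and incentive analysis}

Let $\rho=1$ and $\tb=0$. Table \ref{tab} shows the solution for $p_2=0.15$ \$/kWh.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & Cycle length & $v_n$ & Rent (\$/period) & Largest $q_t^o$ (kWh)\\
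\hline\hline
1 & 2 & 1 & 0.225 & 11\\
3 & 6 & 0.519 & 0.117 & 11\\
5 & 8 & 0.450 & 0.101 & 10.4\\
10 & 16 & 0.409 & 0.092 & 10.4\\
30 & 48 & 0.383 & 0.086 & 10.4\\
$\to\infty$ & $\sim1.587n$ & 0.370 & 0.083 & 10.38\\
\hline
\end{tabular}
\caption{\label{tab}Optimal cycles for different windows.}
\end{table}

For $n=5$, the optimal consumptions are
\[
9.2,\quad 9.8,\quad 10.4,\quad 10.4,\quad 6.8,\quad 6.2,\quad 5.6,\quad 5.6\ \text{kWh}.
\]
The baselines in the last four periods are $9.08$, $9.32$, $8.72$ and $7.88$ kWh. The SO thus pays for $10.8$ kWh of reduction per cycle, while the total consumption stays at $64$ kWh.

For $p_2=0.45$ \$/kWh the consumer is no longer interior, but Theorem \ref{th:cycle} applies. With $n=7$, the optimal cycle is $(6,6)$ and the rent is \$1.016 per period. The last three inflation periods are spent at $q_{max}$, and the mean consumption rises to $9.18$ kWh.

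\subsection{Uncertainty variation}

Take $p_2=0.15$ \$/kWh and the limit of long windows. For $\rho=1$, condition (\ref{eq:region}) holds up to $\tb\approx0.88$ kWh, which is 11\% of $\qb$. For $\rho=0.45$, it holds for $\tb$ between $0.15$ kWh and about $0.40$ kWh. For $\rho=0.35$, it never holds.

\section{Conclusions}

A PTR program was studied in which every period enters a rolling baseline. With equal weights, permanent calls and no uncertainty, a two-phase cycle is optimal for any continuous utility. For an interior quadratic consumer the cycle is explicit, saves no energy, and costs the SO twice what the user gains. A longer window does not remove it.

For that consumer with uniform uncertainty, two remedies remove the advantage of cycling in the limit of long windows: calling with probability at most $1/(M+1)$, or using slowly decaying geometric weights. The rent $Bh^*$ remains under every weighted average. The exact rent inside region (\ref{eq:region}), and the treatment of baselines that discard event periods or select the highest ones, are left for future work.

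\appendix

\section{Proof of Theorem \ref{th:cycle}}

In a binary word $s_{1-n},\dots,s_T$, the \emph{level} of position $t\ge1$ is $m_t=\sum_{k=1}^ns_{t-k}$. Given $f,g:\{0,\dots,n\}\to\mathbb R$, its \emph{score} is $\sigma_t=f(m_t)$ if $s_t=0$, and $\sigma_t=g(m_t)$ if $s_t=1$.

\begin{wl}
Let $f$ be nondecreasing and $g$ nonincreasing. Suppose that, for all $0\le l\le u\le n$,
\[
H(l,u):=(n-u)f(u)+\sum_{m=l+1}^{u}f(m)+l\,g(l)+\sum_{m=l}^{u-1}g(m)\le0 .
\]
Then $\sum_{t=1}^T\sigma_t$ is bounded above by a constant depending only on $n$, $f$ and $g$.
\end{wl}

\begin{proof}
Since $m_{t+1}-m_t=s_t-s_{t-n}$, the level moves by at most one. It rises only after a one and falls only after a zero. A position with $\sigma_t>0$ is called a \emph{0-gain} or a \emph{1-gain}, according to its letter. Let
\[
K(i,j)=\sum_{i<t<j}\sigma_t^-,\qquad \Phi_0(u)=(n-u)f^+(u)+\sum_{m=0}^uf^+(m).
\]
From $H(0,0)\le0$ it follows that $f(0)\le0$. Hence $\Phi_0(0)=0$. Also,
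\begin{equation}\label{eq:inc}
\Phi_0(m)-\Phi_0(m-1)=(n-m+1)\big(f^+(m)-f^+(m-1)\big)\ge0.
\end{equation}

\emph{Step 1: if $i<j$ are 0-gains and $j-i>n$, then $K(i,j)\ge\Phi_0(m_j)$.}

Put $u=m_j$, and let $u_0$ be the largest level with $f(u_0)\le0$. Then $u_0<u$ and $u_0<m_i$. Let $l$ be the minimum of $u_0,m_i,\dots,m_j$.

The $n$ positions before $j$ lie strictly between $i$ and $j$ and contain $u$ ones. The $k$-th last of these ones has level at least $u-k$, because the level rises at most $k$ times from there to $j$. Its level is also at least $l$. Since $\sigma_t^-\ge-\sigma_t$, these ones contribute to $K(i,j)$ at least
\[
-\sum_{k=1}^ug\big(\max(l,u-k)\big)=-l\,g(l)-\sum_{m=l}^{u-1}g(m).
\]
For each $m$ with $l<m\le u_0$, the level falls from $m$ to $m-1$ on its way from $m_i$ to $l$. So there is a zero of level $m$ strictly between $i$ and $j$, and it contributes $-f(m)$. Finally, $\Phi_0(u)=(n-u)f(u)+\sum_{m=u_0+1}^uf(m)$. Adding the contributions gives
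\[
K(i,j)\ge\Phi_0(u)-H(l,u)\ge\Phi_0(u).
\]

\emph{Step 2: if $j_1<\dots<j_N$ are 0-gains, then}
\begin{equation}\label{eq:pack}
\sum_{k=1}^N\sigma_{j_k}-K(j_1,j_N)\le\max_k\big[\Phi_0(m_{j_k})-K(j_1,j_k)\big].
\end{equation}

Define $\chi(d)=1/(n-m+1)$ for $\Phi_0(m-1)\le d<\Phi_0(m)$ and $m=1,\dots,n$. This function is nondecreasing, and $\chi(d)\le1/(n-u+1)$ for $d<\Phi_0(u)$. By (\ref{eq:inc}), its integral over $[0,\Phi_0(u))$ is $f^+(u)$.

Let $z_k=K(j_1,j_k)$. Gains contribute nothing to $K$, so $z_k-z_{k'}=K(j_{k'},j_k)\ge0$ for $k'<k$. Spread the mass $\sigma_{j_k}$ over the real interval
\[
I_k=\big(z_k-\Phi_0(m_{j_k}),\,z_k\big]
\]
with density $\chi(z_k-y)$ at the point $y$.

Fix a covered point $y$, and let $k$ be the largest index with $y\in I_k$. If $y\in I_{k'}$ and $k'<k$, then
\[
K(j_{k'},j_k)\le z_k-y<\Phi_0(m_{j_k}),
\]
so $j_k-j_{k'}\le n$ by Step 1. Positions $j_k-n,\dots,j_k$ contain exactly $n-m_{j_k}+1$ zeros, so at most that many intervals cover $y$. Each has density
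\[
\chi(z_{k'}-y)\le\chi(z_k-y)\le\frac1{n-m_{j_k}+1}.
\]
The total density is therefore at most one. The total mass is then at most $z_N-\min_k[z_k-\Phi_0(m_{j_k})]$, which is (\ref{eq:pack}).

\emph{Step 3: symmetry.} Exchange the letters, and replace $f(m)$ and $g(m)$ by $g(n-m)$ and $f(n-m)$. The scores are unchanged and $H(l,u)$ becomes $H(n-u,n-l)$. Thus (\ref{eq:pack}) holds for 1-gains, with
\[
\Phi_1(l)=l\,g^+(l)+\sum_{m=l}^ng^+(m)
\]
in place of $\Phi_0$.

\emph{Step 4: pairing of blocks.} Since $H(m,m)=(n-m)f(m)+mg(m)\le0$, the functions $f$ and $g$ are never both positive at one level. By monotonicity,
\begin{equation}\label{eq:order}
g(l)>0\ \text{and}\ f(u)>0\quad\Longrightarrow\quad l<u .
\end{equation}
Split the sequence of gains into maximal blocks of the same type. By Steps 2 and 3, the total score from the first to the last gain of a block is at most $C=\max(\Phi_0(n),\Phi_1(0))$.

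Consider a block of 0-gains preceded by a 1-gain, and let $i$ be the last such 1-gain. By (\ref{eq:pack}), the total score from $i+1$ to the end of the block is at most $\Phi_0(u)-K(i,j)$, where $j$ is some gain of the block and $u=m_j$. Every $m<u$ with $g(m)<0$ exceeds $m_i$. The level therefore rises from $m$ to $m+1$ at a one strictly between $i$ and $j$. Hence this total score is at most
\[
P_0(u)=\Phi_0(u)-\sum_{m<u}g^-(m),\qquad\text{where } f(u)>0.
\]
By symmetry, a block of 1-gains together with the gap since the previous 0-gain scores at most
\[
P_1(l)=\Phi_1(l)-\sum_{m>l}f^-(m),\qquad\text{for some $l$ with } g(l)>0.
\]
For such $l$ and $u$, (\ref{eq:order}) gives $l<u$. Moreover, $f^+$ and $g^-$ vanish at levels $m\le l$, while $f^-$ and $g^+$ vanish at levels $m\ge u$. Consequently
\[
P_0(u)+P_1(l)=H(l,u)\le0 .
\]
Pair consecutive blocks after the first. Each pair, with its gaps, scores at most zero. The first block and a possible unpaired last block score at most $C$ each, and all other positions have nonpositive scores. The total is at most $2C$.
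\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cycle}]
Let $\lambda$ be the maximum of $\Lambda(a,c)$ over $0\le a,c\le n$ with $a+c\ge n$. Take
\[
f(m)=\varphi(m/n)-\lambda,\qquad g(m)=\varphi(m/n-1)-\lambda .
\]
These functions have the required monotonicity. With $a=u$ and $c=n-l$,
\[
H(l,u)=(a+c)\big(\Lambda(a,c)-\lambda\big)\le0 .
\]
For any schedule, the lemma applied to the reversed word $s_{T+n},\dots,s_1$ gives $\sum_{t\le T}\varphi(e_t)\le\lambda T+O(1)$. The equality case of Lemma \ref{lem:red} then yields $R\le\lambda$. Its inequality shows that $q_t=\hat q(e_t)$ along a maximizing cycle earns at least $\lambda$.

It remains to discard the pairs with $a+c=n$. If $a=0$ or $c=0$, then $\Lambda(a,c)=0\le\Lambda(n,n)$. Otherwise $\Lambda(a,c)$ is a weighted mean of $\varphi(a/n)$ and $\varphi(-c/n)$, and
\[
\Lambda(a+1,c)\ge\frac{n\Lambda(a,c)+\varphi(-c/n)}{n+1},\qquad
\Lambda(a,c+1)\ge\frac{n\Lambda(a,c)+\varphi(a/n)}{n+1}.
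\]
One of these is at least $\Lambda(a,c)$.
\end{proof}

\section{Proof of Theorem \ref{th:quad}}

\begin{proof}
\emph{The best cycle.} By (\ref{eq:profile}), the sum of $n^2e_t^2$ over the cycle $(a,c)$ is $\psi(a)+\psi(c)$, where
\[
\psi(a)=(n-a)a^2+S(a)-S(n-a)=n(n+1)a-S(n)-\frac{a^3-a}{3}.
\]
Cycles with $a=0$ or $c=0$ have mean zero. For $a\ge1$,
\[
\frac{\psi(a+1)}{a+1}-\frac{\psi(a)}a=\frac{S(n)-2S(a)}{a(a+1)},
\]
so $\psi(a)/a$ is largest at $a=L$, where it equals $n^2v_n$.

Clearly $L\le n$, and $L=1$ only for $n=1$. If $L\ge2$ and $n\ge2L-1$, then
\[
S(n)-2S(L)\ge\sum_{k=1}^{L-1}\big[(L+k)^2-k^2\big]-L^2>0,
\]
which is impossible. Thus $2L\ge n+2$ for $n\ge2$. The cycle $(L,L)$ is therefore admissible and is a best cycle. The argument of Appendix A with $\varphi(e)=e^2$ gives the bound in item 1. Item 3 follows from $S(x)\sim x^3/3$.

\emph{Absence of ties.} Another cycle can tie with $(L,L)$ only if $S(n)=2S(L)$. In that case $x=2n+1$ and $y=2L+1$ satisfy $x^3-x=2(y^3-y)$ and $y<x<2y$. Write $x=dX$ and $y=dY$ with $X,Y$ odd and coprime, and put $D=2Y^3-X^3$. Then $d^2D=2Y-X>0$, so $D$ divides $8Y^3-X^3=D+6Y^3$. As $D$ is odd and prime to $Y$, it equals $1$ or $3$.

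Bennett \cite{Bennett} proved that $|2^{1/3}-X/Y|>\frac14Y^{-5/2}$ for all positive integers $X,Y$. Since $X>Y$, factoring the difference of cubes gives
\[
D>\tfrac14\big(1+2^{1/3}+2^{2/3}\big)Y^{1/2}>0.95\,Y^{1/2},
\]
so $Y\le9$. The conditions $X\ge Y+2$ and $X^3<2Y^3$ leave only $(X,Y)=(11,9)$, for which $D=127$. Hence there is no tie.

\emph{Uniqueness among periodic schedules.} Take a periodic schedule with mean $v_n$ and reverse it. Let $\nu$ be its vector of frequencies of the pairs (letter, level), and let $\nu^*$ be that of the cycle $(L,L)$.

The scores $f(m)=(m/n)^2$ and $g(m)=(1-m/n)^2$ are strictly monotone, and $(L,L)$ is strictly the best cycle for them. Both facts persist for all nearby score vectors $(f',g')$. After subtracting the mean score of $(L,L)$, the window lemma gives
\[
\langle\nu-\nu^*,(f',g')\rangle\le0
\]
throughout a neighborhood of $(f,g)$, with equality at $(f,g)$. Therefore $\nu=\nu^*$.

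View the word cyclically, with length $2LN$. Since $\nu=\nu^*$, it contains $LN$ ones, exactly $N$ of which have level $L-1$. No level exceeds $L$, and the positions of level $L$ are $N(n-L+1)$ zeros.

Each maximal stay at level $L$ is entered through a one of level $L-1$, so there are at most $N$ stays. A stay has at most $n-L+1$ positions, because the window of its last zero contains $L$ ones. Hence there are exactly $N$ stays, all of full length. The window of the last zero then shows that each stay is immediately preceded by $L$ consecutive ones. These runs exhaust the ones, so every run of ones has length $L$. Exchanging the letters gives the same for the zeros. This proves item 1.

\emph{Small uncertainty.} Consider the de Bruijn graph on $\{0,1\}^n$. The word $(s_t,\dots,s_{t+n})$ is an edge from its first $n$ letters to its last $n$ letters, and it is given the weight $e_t^2-v_n$. By item 1, closed walks have nonpositive weight, and only those following the schedule $(L,L)$ have weight zero. Its closed walk $\mathcal C$ of length $2L$ is a simple cycle, since otherwise it would split into shorter closed walks of weight zero.

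Let $-\delta_n<0$ be the largest mean weight of the other simple cycles. Every walk splits into simple cycles and a path with fewer than $2^n$ edges. So, if $N_T$ of the first $T$ edges of a schedule lie outside $\mathcal C$,
\[
\sum_{t=1}^Te_t^2\le Tv_n-\delta_nN_T+O(1).
\]

Now take the realized schedule of any policy. For $t>n$, if the vertex $(s_{t-n},\dots,s_{t-1})$ lies on $\mathcal C$, let $\tilde e_t$ be the value of $e_t$ obtained by continuing along $\mathcal C$. Otherwise let $\tilde e_t=0$. Then $\tilde e_t$ is $\mathcal F_{t-1}$-measurable, so $E[\tilde e_t\theta_t]=0$. Also $|e_t-\tilde e_t|\le2$, and $e_t=\tilde e_t$ unless one of the edges numbered $t-n,\dots,t$ lies outside $\mathcal C$. By (\ref{eq:up}),
\[
\sum_{t=1}^TE[U_t-J_0]\le TBv_n-\big(B\delta_n-2(n+1)p_2\tb\big)E[N_T]+O(1).
\]
With $\varepsilon_n=\delta_n/(4(n+1))$, this gives $R\le Bv_n$. The deterministic schedule $(L,L)$ attains the bound by (\ref{eq:low}), which proves item 2.
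\end{proof}

\section{Proof of Theorem \ref{th:bounds}}

\begin{proof}
Write $(Wx)_t=\sum_kw_kx_{t+k}$, $(W^*x)_t=\sum_kw_kx_{t-k}$ and $A=W-I$. Sequences are extended by zero to $t\le0$, and sums over $t$ run from $1$ to $T$. For bounded sequences,
\begin{equation}\label{eq:adj}
\sum_tx_t(Wy)_t=\sum_ty_t(W^*x)_t+O(1).
\end{equation}
Among binary variables $s_t\le r_t$ with mean $\mu$, the quantity $-E[\theta_ts_t]$ is largest when $s_t$ selects the lowest values of $\theta_t$. Thus
\begin{equation}\label{eq:bath}
-E[\theta_ts_t]\le\tb\,\mu(1-\mu/\rho),
\end{equation}
with equality for $s_t=r_t\mathbf 1\big(\theta_t<\tb(2\mu/\rho-1)\big)$. The same holds conditionally on $\mathcal F_{t-1}$. Note also that $p_2\tb=B\eta$ and
\[
h(\mu)=\mu(1-\mu)+\eta\mu(1-\mu/\rho).
\]

\emph{Lower bounds.} Use the threshold rule above with deterministic means $\mu_t\in[0,\rho]$. Then $\bar e_t=(W\mu)_t-s_t$, and the $t$-th term on the right of (\ref{eq:low}) is
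\[
B\big[(A\mu)_t^2+h(\mu_t)\big].
\]
The choice $\mu_t=\mu^*$ gives a memoryless policy, so $R\ge R^0\ge Bh^*$. If $M_w>\kappa$, take $\mu_t=\mu^*+\beta\cos\omega t$, where $\omega\in(0,\pi]$ attains $M_w$. The mean of the bracket is $h^*+\frac12\beta^2(M_w-\kappa)$ for $\omega<\pi$, and $h^*+\beta^2(M_w-\kappa)$ for $\omega=\pi$.

\emph{Upper bound for $R$.} For the realized schedule of any policy, let $\mu_t=E[s_t\mid\mathcal F_{t-1}]\in[0,\rho]$ and $d_t=s_t-\mu_t$. The $d_t$ are martingale differences with $E[d_t^2]=E[\mu_t(1-\mu_t)]\le1/4$. Hence $E|(Wd)_t|$ and $E|(W^*d)_t|$ are at most $\|w\|/2$. Likewise $E|(W^*\theta)_t|\le\tb\|w\|$.

Since $e-Wd=A\mu-d$ and $|e_t|\le1$,
\[
e_t^2\le(A\mu)_t^2+d_t^2-2d_t(W\mu)_t+2d_t\mu_t+2|(Wd)_t|.
\]
Here $E[d_t\mu_t]=0$, and the third term is bounded using (\ref{eq:adj}). This gives
\[
\sum_tE[e_t^2]\le\sum_tE\big[(A\mu)_t^2+\mu_t(1-\mu_t)\big]+2T\|w\|+O(1).
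\]
By (\ref{eq:adj}) and (\ref{eq:bath}),
\[
\sum_tE[e_t\theta_t]\le\tb\sum_tE\big[\mu_t(1-\mu_t/\rho)\big]+T\tb\|w\|+O(1).
\]
Let $z_t=\mu_t-\mu^*$ for $1\le t\le T$, and $z_t=0$ at all other integers. Then $h(\mu_t)\le h^*-\kappa z_t^2$ for $1\le t\le T$, and $(A\mu)_t=(Az)_t$ for $1\le t\le T-n$. With norms in $\ell^2(\mathbb Z)$, (\ref{eq:up}) yields
\begin{equation}\label{eq:master}
\frac1B\sum_tE[U_t-J_0]\le Th^*+E\big[\|Az\|^2-\kappa\|z\|^2\big]+T(2+\eta)\|w\|+O(1).
\end{equation}
Parseval's identity gives $\|Az\|^2\le M_w\|z\|^2$, and $\|z\|^2\le T$. The bound follows.

\emph{Upper bound for $R^0$.} Under a memoryless policy the $q_t$ are independent and identically distributed. For $t>n$, replacing $b_t$ by $E[q_t]$ changes the expected payoff by at most $p_2q_{max}\|w\|$. Put $s_t=r_t\mathbf 1(q_t<E[q_t])$ and $\mu=E[s_t]$. After the replacement, the expected rebate is $p_2E[(\mu-s_t)(q_t-\qb)]$. By (\ref{eq:conj}) with $e=\mu-s_t$, and by (\ref{eq:bath}), the expected gain is at most $Bh(\mu)\le Bh^*$.
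\end{proof}

\section{Proof of Theorem \ref{th:region}}

\begin{proof}
\emph{Equal weights.} Here $\|w\|=n^{-1/2}$, so $R^0\to Bh^*$. The sums $\frac1n\sum_k\mathrm e^{\mathrm ikx/n}$ converge to $(\mathrm e^{\mathrm ix}-1)/(\mathrm ix)$ uniformly for bounded $x$, and their modulus is at most $\pi/|x|$ for $0<|x|\le\pi n$. Moreover,
\[
M=\max_{x>0}\Big|1-\frac{\mathrm e^{\mathrm ix}-1}{\mathrm ix}\Big|^2>1,
\]
as $x=\pi$ shows. Hence $M_w\to M$.

Observe that $\beta>0$ exactly when $\eta>1-2\rho$, and that $\kappa<M$ exactly when $\eta<(M-1)\rho$. Theorem \ref{th:bounds} therefore gives $\liminf R>Bh^*$ under (\ref{eq:region}), and $R\to Bh^*$ when $\eta\ge(M-1)\rho$.

In the remaining case $\eta\le1-2\rho$, so $\mu^*=\rho$ and all $z_t$ in (\ref{eq:master}) are nonpositive. Expanding the square,
\[
\|Az\|^2=\Big(1+\frac1n\Big)\|z\|^2-\frac2{n^2}\sum_{k=1}^nk\sum_tz_tz_{t+k}\le\Big(1+\frac1n\Big)\|z\|^2 .
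\]
As $\kappa>1$, (\ref{eq:master}) gives $R/B\le h^*+1/n+(2+\eta)/\sqrt n$. Thus $R\to Bh^*$.

\emph{Geometric weights.} Let $\alpha=1-(\ln n)/n$, so that $w_k=(1-\alpha)\alpha^{k-1}/(1-\alpha^n)$. These weights are at $\ell^1$ distance $2\alpha^n\le2/n$ from the infinite sequence $(1-\alpha)\alpha^{k-1}$. For $|\zeta|=1$, the identity $|1-\alpha\zeta|^2=(1-\alpha)^2+\alpha|1-\zeta|^2$ gives
\[
\Big|1-\sum_{k\ge1}(1-\alpha)\alpha^{k-1}\zeta^k\Big|=\frac{|1-\zeta|}{|1-\alpha\zeta|}\le\frac2{1+\alpha}.
\]
Thus $\limsup M_w\le1<\kappa$. Also $\|w\|^2\le w_1\to0$. Theorem \ref{th:bounds} gives $R\to Bh^*$, and it gives $R\ge Bh^*$ for all weights.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} S. Antoniuk, C. Reiher, Sets and partitions minimising small differences, arXiv:2410.23868 (2024).

\bibitem{BMM} J. Baek, W. Ma, D. Mitrofanov, Personalized promotions in practice: dynamic allocation and reference effects, arXiv:2512.23781 (2025).

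\bibitem{Bennett} M. A. Bennett, Effective measures of irrationality for certain algebraic numbers, J. Austral. Math. Soc. Ser. A 62 (1997) 329--344.

\bibitem{Chao} H. Chao, Demand response in wholesale electricity markets: the choice of customer baseline, J. Regul. Econ. 39 (2011) 68--88.

\bibitem{ChenKleit} X. Chen, A. N. Kleit, Money for nothing? Why FERC Order 745 should have died, The Energy Journal 37 (2) (2016).

\bibitem{DLR} M. D\k{e}bski, Z. Lonc, P. Rz\k{a}\.{z}ewski, Sequences of radius $k$ for complete bipartite graphs, arXiv:1711.05091 (2017).

\bibitem{EX} D. Ellman, Y. Xiao, Incentives to manipulate demand response baselines with uncertain event schedules, IEEE Trans. Smart Grid 12 (2021).

\bibitem{HCH} Z. Hu, X. Chen, P. Hu, Dynamic pricing with gain-seeking reference price effects, Oper. Res. 64 (2016) 150--157.

\bibitem{MKPV} D. Muthirayan, D. Kalathil, K. Poolla, P. Varaiya, Mechanism design for demand response programs, IEEE Trans. Smart Grid 11 (2020).

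\bibitem{VR} J. Vuelvas, F. Ruiz, Rational consumer decisions in a peak time rebate program, Electr. Power Syst. Res. 143 (2017) 533--543; arXiv:1802.08112.

\bibitem{WT} X. Wang, W. Tang, Modeling and analysis of baseline manipulation in demand response programs, IEEE Trans. Smart Grid 13 (2022).

\bibitem{Weitzman} M. L. Weitzman, The ``ratchet principle'' and performance incentives, Bell J. Econ. 11 (1980) 302--308.

\end{thebibliography}

\end{document}
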